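# Exactly Optimal Validation Performance Bounds from Suboptimal Models for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing regularized classifiers is expensive when every candidate must be trained to optimality. Suzuki, Ogawa, Shinmura and Takeuchi showed that one suboptimal model confines the optimal model to a ball, which bounds its validation error. We determine exactly how small this ball can be made for an $M$-Lipschitz convex loss, given any collection of suboptimal models and $N$ further evaluations of the loss. In high dimension, no region of any shape can guarantee a smaller width. With no initial model, the optimal radius is $M/(1+\sqrt N)$. We also find the exact radius when the loss is both Lipschitz and smooth, as in logistic regression. Finally, the radius $M/(1+\sqrt N)$ is attained in mean square from only $N$ sampled training instances, and this is optimal for the SVM as the training set grows.

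## 1 Introduction

Most of the models trained during model selection are discarded as soon as their validation errors are known. Suzuki et al. [1] proposed to bound these errors without completing the training. For $L_2$-regularized convex learning, their main theorem turns a subgradient at an arbitrary *suboptimal model* into a ball containing the optimal model. The ball can be large, and they left the construction of good suboptimal models as future work. Their own refinement halves the volume of the region, but comes with no guarantee on its width.

In this paper, we solve that problem in the minimax sense for Lipschitz losses, which include the hinge and logistic losses studied in [1]. Suppose that some suboptimal models are available and that $N$ more may be evaluated. We give the smallest radius that can be guaranteed, a procedure attaining it, and a lower bound with the same constant.

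The basic idea is to describe the best strategy of an adversary by a small convex program. Its solution yields two indistinguishable losses whose optimal models are far apart. Its Lagrange multipliers specify which suboptimal models to evaluate.

Our results are connected with three lines of work. The first develops the bounds of [1], through approximate solutions [2], duality gaps [3], and the RYU ball [4], which improves on the gap ball. Exact sets of possible minimizers follow from convex interpolation [5, 6]. These works do not determine how far further evaluations can shrink the region.

The second concerns exactly optimal algorithms. For smooth strongly convex objectives, geometric descent [7] shrinks a ball containing the solution, the triple momentum method [8] has the optimal rate, and exact minimax distances are known [9, 10, 11]. These guarantees give no contraction for a nonsmooth loss, and do not use a bound on the gradient of the loss. Optimality given past observations, computed by a convex planning problem, was developed for the objective value in [12, 13, 14, 15]. We adopt that viewpoint. Our potential function extends that of [9], and our lower bound extends the chain in [10, Theorem 4]. The new ingredient in both is the Lipschitz constraint, which couples all steps.

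The third concerns subgradient methods for strongly convex problems. The order $M/\sqrt N$ is classical, for both exact and sampled subgradients [16, 17, 18, 19]. To our knowledge, the exact minimax value was not known in either case.

Our contribution is this exact value, for every budget and every collection of suboptimal models, with or without smoothness. For nonsmooth losses, the gain over known convergence rates is in the constant, and no further gain is possible in our model. That model treats the total loss as a black box, as the theorem of [1] does. It does not cover solvers that work with the full kernel matrix. Our lower bound for sampled instances needs no black-box assumption.

## 2 Problem Setup and Basic Idea

**Notations.** We write $[n]=\{1,\dots,n\}$. The feature space $\mathcal F$ is a real Hilbert space with inner product $u^\top v$, and $\partial L(w)$ is the set of subgradients of $L$ at $w$.

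**Problem setup.** Given features $\phi_i\in\mathcal F$, labels $y_i\in\{\pm1\}$ and a real-valued convex loss, let $\ell_i(w)=\ell(y_i,\phi_i^\top w)$ and
$$
w^*=w_C^*:=\arg\min_{w\in\mathcal F}\ \tfrac12\|w\|^2+L(w),\qquad L(w):=C\sum_{i\in[n]}\ell_i(w). \tag{1}
$$
The solution is characterized by $-w^*\in\partial L(w^*)$. Theorem 1 of [1] states that, for any $\tilde w$ and any $\tilde g\in\partial L(\tilde w)$,
$$
\|w^*-m\|\le r,\qquad m:=\tfrac12(\tilde w-\tilde g),\qquad r:=\tfrac12\|\tilde w+\tilde g\|. \tag{2}
$$
Any such ball bounds $\theta^\top w^*$, for all $\theta\in\mathcal F$, between
$$
b_{lo}=\theta^\top m-\|\theta\|r\quad\text{and}\quad b_{up}=\theta^\top m+\|\theta\|r. \tag{3}
$$

We write $M>0$ for a Lipschitz constant of $L$. For the hinge and logistic losses, one may take $C\sum_i\|\phi_i\|$ or $C\sqrt{n\lambda_{\max}}$, where $\lambda_{\max}$ is the largest eigenvalue of the kernel matrix.

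The available suboptimal models are given as $k\ge0$ *records* $(\tilde w_j,\tilde L_j,\tilde g_j)$, with $\tilde L_j=L(\tilde w_j)$ and $\tilde g_j\in\partial L(\tilde w_j)$. New records come from *probes*. For a fixed $q\in[0,1)$, a probe at a chosen point $u$ returns $(v,L(v),g)$ with
$$
v=u-qg,\qquad g\in\partial L(v). \tag{4}
$$
For $q=0$, this is one evaluation of the loss and an arbitrary subgradient. For $q>0$, it is a training run with the smaller parameter $qC$ and the regularizer $\frac12\|w-u\|^2$. We will see that $q>0$ also describes ordinary gradient evaluations of a smooth loss.

**Basic idea.** One record and convexity alone give nothing better than (2). Indeed, each point $w$ of that ball solves (1) for the loss $\tilde L+\max\{\tilde g^\top(\cdot-\tilde w),-w^\top(\cdot-\tilde w)\}$. An improvement must therefore use more information. Define
$$
\pi(v):=L(v)-L(w^*)+w^{*\top}(v-w^*),
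$$
$$
\sigma_{jl}(w):=\tilde L_j+w^\top(\tilde w_j-w)-\tilde L_l-\tilde g_l^\top(w-\tilde w_l),\qquad \sigma:=\min_{j,l\in[k]}\sigma_{jl},
$$
with $\sigma\equiv+\infty$ if $k=0$. The function $\pi$ is convex, nonnegative and zero at $w^*$. The subgradient inequality at $\tilde w_l$ gives
$$
\sigma_{jl}(w^*)\ge\pi(\tilde w_j)\ge0. \tag{5}
$$
For $j=l$ this is (2), since $\sigma_{jj}(w)=r^2-\|w-m\|^2$ for the ball of record $j$.

For an $M$-Lipschitz loss we also have $\|w^*\|\le M$. If no point $c$ has $\sigma(c)>0$ and $\|c\|<M$, then strict concavity shows that these conditions already determine $w^*$. We exclude this trivial case.

The value $\sigma(c)$ is the squared distance by which an adversary could move the solution from $c$ in an unexplored direction while preserving (5). Each probe uses up part of this slack, at a rate governed by $M$ and $q$.

## 3 Optimal Bounds by Suboptimal Models

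Theorem 1 is an explicit extension of (2) that holds for every convex loss. Theorem 2, our main result, gives the optimal radius for arbitrary records. Theorem 4 treats sampled instances. All three are proved in Appendix A.

**Theorem 1.** *Let $m,r$ be as in (2), let $N\ge0$, and let $\tau>0$ satisfy $\tau^2\ge N$. Put $p_0=(\tau-N/\tau)m$ and, for $t\in[N]$,*
$$
v_t=\frac{p_{t-1}}{\tau+t},\qquad g_t\in\partial L(v_t),\qquad p_t=p_{t-1}-g_t. \tag{6}
$$
*Then $\|w^*-m_N\|\le r_N$, where*
$$
m_N=\frac{p_N}{\tau+N},\qquad
r_N^2=\frac{(\tau^2-N)\left(r^2-N\|m\|^2/\tau^2\right)+\sum_{t\in[N]}\|g_t\|^2}{(\tau+N)^2}.
$$
*If $L$ is $M$-Lipschitz, $r>0$, $N\ge1$ and $\tau=\max\{\sqrt N,\ M^2/r^2-1\}$, then*
$$
r_N\le\min\left\{\frac{M}{1+\sqrt N},\ \Big(\frac1{r^2}+\frac N{M^2}\Big)^{-1/2}\right\}<r. \tag{7}
$$

The case $N=0$ is the theorem of [1]. Recursion (6) is a form of dual averaging [17] with an offset $\tau$. For $\tau=\sqrt N$ we have $p_0=0$, so no initial model is needed.

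For $N\ge1$, define $R_N^2$ as the maximum of $s_N$ over $c\in\mathcal F$ and nonnegative scalars $s_0$ and $s_t,D_t,\Gamma_t$ ($t\in[N]$), subject to
$$
\begin{aligned}
&\text{(a)}\quad s_0\le\sigma_{jl}(c)&&(j,l\in[k]),\\
&\text{(b)}\quad s_t\le(1+q)s_{t-1}-D_t-q\Gamma_t&&(t\in[N]),\\
&\text{(c)}\quad \|c\|^2+D_1+\dots+D_{t-1}+\Gamma_t\le M^2&&(t\in[N]),\\
&\text{(d)}\quad s_{t-1}^2\le D_t\Gamma_t&&(t\in[N]).
\end{aligned}\tag{8}
$$
This is a second-order cone program, and $c$ may be restricted to the span of the $2k$ recorded vectors.

**Theorem 2.** *Fix $M>0$, $q\in[0,1)$, $N\ge1$ and $k\ge0$ records of an $M$-Lipschitz convex loss. Let $\mathcal L$ be the class of all $M$-Lipschitz convex losses that agree with these records.*

*(i) Procedure (10) below makes $N$ probes and returns $m_N$ with $\|w^*-m_N\|\le R_N$ for every $L\in\mathcal L$.*

*(ii) Suppose $\dim\mathcal F\ge2k+2N+1$. For every deterministic procedure making $N$ adaptive probes, there are two losses in $\mathcal L$ that admit the same answers to all its probes and whose solutions are $2R_N$ apart. Hence, for some unit vector $\theta$, any valid bounds based on these answers have $b_{up}-b_{lo}\ge2R_N$.*

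*(iii) $R_N^2$ is the largest value of $s_N$ produced by the recursion*
$$
\Gamma_t=\min\Big\{H_{t-1},\frac{s_{t-1}}{\sqrt q}\Big\},\quad
D_t=\frac{s_{t-1}^2}{\Gamma_t},\quad
s_t=(1+q)s_{t-1}-D_t-q\Gamma_t,\quad
H_t=H_{t-1}-D_t, \tag{9}
$$
*over all $c,s_0$ with $s_0\le\sigma(c)$ and $0<s_0<H_0:=M^2-\|c\|^2$. For $q=0$, read $\Gamma_t=H_{t-1}$.*

To describe the procedure, let $c$ be optimal in (8), and let $\lambda_{jl},A_t,\mu_t\ge0$ be Lagrange multipliers of (a), (b), (c). Put
$$
A_0=\sum_{j,l}\lambda_{jl},\qquad \beta_t=\sum_{t'>t}\mu_{t'},\qquad a_t=\sqrt{A_t+\beta_t},\qquad \epsilon_t=\sqrt{qA_t+\mu_t}.
$$
Start from $m_0=c$ and $v_0=A_0^{-1}\sum_{j,l}\lambda_{jl}\tilde w_j$, with $v_0=0$ if $A_0=0$. For $t\in[N]$, compute
$$
u_t=\frac{A_{t-1}v_{t-1}+2a_{t-1}\epsilon_tm_{t-1}}{A_t},\qquad
(v_t,g_t)\text{ from a probe at }u_t,\qquad
m_t=\frac{a_{t-1}m_{t-1}-\epsilon_tg_t}{a_t}. \tag{10}
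$$
The denominators are positive by Lemma 6. For ordinary subgradient evaluations, the optimal radius has a simple form.

**Corollary 3.** *If $q=0$, then*
$$
\frac1{R_N^2}=\min\left\{\frac1s+\frac N{M^2-\|c\|^2-s}\ :\ s\le\sigma(c),\ \ 0<s<M^2-\|c\|^2\right\}.
$$
*In particular, $R_N=M/(1+\sqrt N)$ when $k=0$.*

*Proof.* In (9), the difference $\Delta=H_t-s_t$ is constant, and $s_t=s_{t-1}\Delta/(\Delta+s_{t-1})$. Thus $1/s_t=1/s_{t-1}+1/\Delta$. For $k=0$, the Cauchy–Schwarz inequality gives
$$
\frac1s+\frac N\Delta\ge\frac{(1+\sqrt N)^2}{s+\Delta}\ge\frac{(1+\sqrt N)^2}{M^2},
$$
with equality at $c=0$ and $s=M^2/(1+\sqrt N)$. ∎

**Losses that are also smooth.** Suppose that $L$ is $M$-Lipschitz and has a $B$-Lipschitz gradient. For logistic regression, one may take $B=C\lambda_{\max}/4$. Lemma 7 in Appendix B shows that gradient evaluations in this class are equivalent, after an explicit change of the records, to probes with $q=1/(1+B)$. Theorem 2 therefore gives the exact radius for this class too.

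Recursion (9) then has two phases. The Lipschitz bound is active while $s_t>\sqrt qH_t$. Afterwards the radius contracts at the known smooth rate $1-\sqrt q$ [8, 10]. With no records, as $q\to0$ and $N\sqrt q\to T\in(0,\infty)$, Proposition 8 gives
$$
\frac{R_N^2}{M^2\sqrt q}\to F(T):=\begin{cases}\cot T,&T\le\pi/4,\\ e^{\pi/2-2T},&T\ge\pi/4.\end{cases} \tag{11}
$$
In this regime, $R_N$ is smaller by a factor of order $B^{1/4}$ than the optimal guarantee of [9, 10], which uses smoothness and $\|w^*\|\le M$ alone.

**Bounds from sampled instances.** A subgradient of $L$ costs a pass over the training set. Suppose that $\ell_i$ is $G_i$-Lipschitz, and let $M=C\sum_iG_i$. A *sampled subgradient* at $v$ is obtained by drawing $i$ with probability $CG_i/M$ and multiplying a subgradient of $\ell_i$ at $v$ by $M/G_i$. It has norm at most $M$, and its mean lies in $\partial L(v)$.

**Theorem 4.** *Let $N\ge1$, and use independent draws.*

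*(i) With sampled subgradients in (10) and $q=0$, we have $\mathbb E\|w^*-m_N\|^2\le R_N^2$.*

*(ii) With sampled subgradients in (6) and $\tau=\sqrt N$, we have $\mathbb E\|w^*-m_N\|^2\le M^2/(1+\sqrt N)^2$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
\|w^*-m_N\|\le\frac{M\big(1+\sqrt{2\log(1/\alpha)}\big)}{\sqrt{N+\sqrt N}}.
$$

*(iii) Fix $C$, $M$, $n\ge M^2/C$ and a unit vector $\theta$. Consider any randomized estimator of $\theta^\top w^*$ that reads at most $N$ training instances. On some SVM training set with $C\sum_i\|\phi_i\|=M$, its root mean square error is at least*
$$
\frac M{1+\sqrt N}-\frac M{\sqrt n}.
$$

Thus $N$ single instances achieve, in mean square, the best radius that $N$ full subgradient evaluations can guarantee. For a linear loss, the center in (ii) is the minimax estimator of a bounded mean due to Hodges and Lehmann [20], and (iii) is a reduction to their result. The new fact is that an arbitrary convex loss costs nothing more than a linear one.

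**Kernelization.** Every vector in (6) and (10) is a linear combination of recorded models and subgradients. If the initial models have kernel expansions, then (8), the iterations and the bounds (3) require only kernel evaluations.

## 4 Applications

### 4.1 Efficient model selection

A model already trained with parameter $\tilde C$ supplies a record with $\tilde w=w^*_{\tilde C}$ and $\tilde g=-(C/\tilde C)w^*_{\tilde C}$. Theorem 2 combines all such models. With just one, the radius in Theorem 2 of [1] is $r=|C-\tilde C|\,\|w^*_{\tilde C}\|/(2\tilde C)$. By (7), $N$ evaluations reduce it to at most
$$
\left(\frac{4\tilde C^2}{(C-\tilde C)^2\|w^*_{\tilde C}\|^2}+\frac N{M^2}\right)^{-1/2}.
$$
A candidate can be skipped once the number of validation instances certified as misclassified exceeds the best error count found so far.

### 4.2 Validation with a prescribed accuracy

A ball of radius $\rho$ determines the predicted label of every validation input $\phi'$ with $|\phi'^\top w^*|>2\rho\|\phi'\|$. The upper and lower bounds on the validation error therefore differ by at most the fraction of remaining inputs.

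With no records and $0<\rho<M$, exactly $\lceil(M/\rho-1)^2\rceil$ subgradient evaluations are necessary and sufficient to guarantee radius $\rho$ in high dimension. If failure probability $\alpha$ is acceptable, then $\lceil(M/\rho)^2(1+\sqrt{2\log(1/\alpha)})^2\rceil$ sampled instances suffice, for all validation inputs simultaneously.

## 5 Numerical Illustration

The table evaluates Corollary 3 for $M=1$. These are values of the formula, not experiments on data.

| Initial information | $N=1$ | $N=10$ | $N=100$ | $N=1000$ |
|---|---|---|---|---|
| No record | 0.5000 | 0.2403 | 0.0909 | 0.0307 |
| One record with $m=0$, $r=0.1$ | 0.0995 | 0.0953 | 0.0705 | 0.0300 |

A good suboptimal model dominates the guarantee until $N$ is of order $M^2/r^2$. Beyond that point, the new evaluations dominate.

## 6 Conclusions

We extended the ball of [1] to any number of suboptimal models and determined its optimal radius for Lipschitz losses, with or without smoothness. Theorem 2 is exact for bounds that hold for all $\theta$ at once. If a single $\theta$ is announced before the probes and there are no initial records, Proposition 9 shows that the width can improve by at most a factor $3/2$. We have not determined the exact constant in that case.

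## A Proofs

We use the Lagrange multiplier theorem in the following form [22, §8.3].

**Proposition 5.** *Let $f_0,\dots,f_p$ be concave real functions on a convex set $Z$. Suppose that $z^*$ maximizes $f_0$ subject to $f_1,\dots,f_p\ge0$, and that some point of $Z$ satisfies these constraints strictly. Then there are $\lambda_i\ge0$ such that $z^*$ maximizes $f_0+\sum_i\lambda_if_i$ over $Z$ and $\lambda_if_i(z^*)=0$ for all $i\in[p]$.*

### Proof of Theorem 1

Put $z_t=p_t-(\tau+t)w^*$. Then $z_t=z_{t-1}-(g_t+w^*)$ and $z_{t-1}-w^*=(\tau+t)(v_t-w^*)$. Expanding the square gives
$$
\|z_t\|^2=\|z_{t-1}\|^2-2(\tau+t)(v_t-w^*)^\top(g_t+w^*)+\|g_t\|^2-\|w^*\|^2. \tag{12}
$$
The inner product is nonnegative because $\partial L$ is monotone. Hence
$$
\|z_N\|^2\le\|z_0\|^2-N\|w^*\|^2+\sum_t\|g_t\|^2.
$$
By the choice of $p_0$,
$$
\|z_0\|^2-N\|w^*\|^2=(\tau^2-N)\big(\|w^*-m\|^2-N\|m\|^2/\tau^2\big).
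$$
The first claim follows from (2) and $z_N=(\tau+N)(m_N-w^*)$.

For (7), put $\Delta=M^2-r^2$. Then $r_N^2\le(\tau^2r^2+N\Delta)/(\tau+N)^2$.

If $\tau=\Delta/r^2$, then $\Delta>0$ and this bound equals $(1/r^2+N/\Delta)^{-1}$. Both estimates follow, using $\Delta<M^2$ and the Cauchy–Schwarz inequality $1/r^2+N/\Delta\ge(1+\sqrt N)^2/M^2$.

If $\tau=\sqrt N$, the bound equals $M^2/(1+\sqrt N)^2$. In this case $M^2/r^2\le1+\sqrt N$, so $(1+\sqrt N)^2\ge M^2/r^2+N$. ∎

### Proof of Theorem 2

Write $\delta_t=\sqrt{D_t}$ and $\gamma_t=\sqrt{\Gamma_t}$. We first establish the structure of an optimum of (8).

**Lemma 6.** *Program (8) has an optimal solution with $c$ in the span of the recorded vectors, and it has Lagrange multipliers. They satisfy $A_N=a_N=1$ and $a_0>0$. For $t\in[N]$, the numbers $A_t,a_t,\epsilon_t$ are positive, and*
$$
0<\delta_t<\gamma_t,\qquad s_{t-1}=\gamma_t\delta_t,\qquad s_t=(\gamma_t-\delta_t)(\delta_t-q\gamma_t), \tag{13}
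$$
$$
a_t\delta_t=\epsilon_t\gamma_t,\qquad a_t=a_{t-1}+\epsilon_t,\qquad (1-q)A_t=A_{t-1}+2a_{t-1}\epsilon_t+2\mu_t. \tag{14}
$$
*Moreover, for every $w\in\mathcal F$,*
$$
Q(w):=\sum_{j,l}\lambda_{jl}\sigma_{jl}(w)+\beta_0(M^2-\|w\|^2)=R_N^2-a_0^2\|w-c\|^2. \tag{15}
$$

*Proof.* Every feasible point satisfies
$$
0\le s_t\le(\gamma_t-\delta_t)(\delta_t-q\gamma_t) \tag{16}
$$
by (b) and (d). Thus $\delta_t\le\gamma_t\le M$, and all variables are bounded. Projecting $c$ onto the span of the recorded vectors does not increase $\|c\|$ or decrease any $\sigma_{jl}(c)$. The maximum is therefore attained if the program is feasible.

Take $c$ with $\sigma(c)>0$ and $\|c\|<M$, and fix $x\in(q,1)$. Set $D_t=xs_{t-1}$ and $\Gamma_t=s_{t-1}/x$. The right side of (b) is then $s_{t-1}(1-x)(x-q)/x$. Let $s_t$ be half of it. For small $s_0>0$, constraints (a)–(c) hold strictly, (d) holds, and $s_N>0$.

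Hence $R_N>0$, and Proposition 5 applies with $Z$ defined by (d) and nonnegativity. At the optimum, (b) shows that all $s_t$ are positive. Then (d) and (16) give $0<\delta_t<\gamma_t$.

With $\kappa_t=(1+q)A_t-A_{t-1}$, the Lagrangian is
$$
Q(c)+(1-A_N)s_N+\sum_{t\in[N]}\big[\kappa_ts_{t-1}-a_t^2D_t-\epsilon_t^2\Gamma_t\big].
$$
Its terms involve separate groups of variables, so the optimum maximizes each term. Since $s_N>0$, we get $A_N=1$, and so $a_N=1$. Each bracket is linear on a cone, so its maximum is zero. Thus $Q$ has maximum $R_N^2$ at $c$. Its quadratic part is $-(A_0+\beta_0)\|w\|^2$, which proves (15).

Testing the bracket at $(s_{t-1},D_t,\Gamma_t)=(1,x,1/x)$ for all $x>0$ gives $\kappa_t\le2a_t\epsilon_t$. At the optimum, therefore,
$$
a_t^2\delta_t^2+\epsilon_t^2\gamma_t^2=\kappa_ts_{t-1}\le2a_t\epsilon_ts_{t-1}\le2a_t\epsilon_t\gamma_t\delta_t.
$$
The left side is at least the right side, so equality holds throughout. This gives $a_t\delta_t=\epsilon_t\gamma_t$ and $\kappa_t=2a_t\epsilon_t$. Consequently,
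$$
a_{t-1}^2=(1+q)A_t-2a_t\epsilon_t+\beta_t+\mu_t=(a_t-\epsilon_t)^2.
$$
Since $0<\delta_t/\gamma_t<1$, backward induction from $a_N=1$ gives $0<\epsilon_t<a_t$ and $a_{t-1}=a_t-\epsilon_t>0$. The equalities above now imply $s_{t-1}=\gamma_t\delta_t$.

Finally,
$$
(1-q)A_t=A_{t-1}+2a_t\epsilon_t-2qA_t=A_{t-1}+2a_{t-1}\epsilon_t+2\mu_t>0.
$$
Thus $A_t>0$, so (b) is tight, which completes (13). ∎

**Part (i).** Define
$$
\Phi_t=A_t\pi(v_t)+a_t^2\|m_t-w^*\|^2+\beta_t(M^2-\|w^*\|^2).
$$
Convexity of $\pi$ and (5) give $A_0\pi(v_0)\le\sum_{j,l}\lambda_{jl}\sigma_{jl}(w^*)$. By (15), $\Phi_0\le R_N^2$.

Fix $t$ and put $\zeta=g_t+w^*\in\partial\pi(v_t)$. Then
$$
\pi(v_t)\le\pi(v_{t-1})+\zeta^\top(v_t-v_{t-1}),\qquad \pi(v_t)\le\zeta^\top(v_t-w^*).
$$
Add these with weights $A_{t-1}$ and $A_t-A_{t-1}$, which are nonnegative by (14). Substituting (4), (10) and (14) gives
$$
\begin{aligned}
A_t\pi(v_t)-A_{t-1}\pi(v_{t-1})
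&\le\zeta^\top\big[A_tv_t-A_{t-1}v_{t-1}-(A_t-A_{t-1})w^*\big]\\
&=\zeta^\top\big[2a_{t-1}\epsilon_t(m_{t-1}-w^*)-2\mu_tw^*-qA_t\zeta\big].
\end{aligned}\tag{17}
$$
Also, $a_t(m_t-w^*)=a_{t-1}(m_{t-1}-w^*)-\epsilon_t\zeta$. On squaring, the cross term cancels the first term of (17). Since $\epsilon_t^2-qA_t=\mu_t=\beta_{t-1}-\beta_t$, we obtain
$$
\Phi_t-\Phi_{t-1}\le\mu_t\big(\|\zeta\|^2-2\zeta^\top w^*+\|w^*\|^2-M^2\big)=\mu_t(\|g_t\|^2-M^2)\le0. \tag{18}
$$
Thus $\|m_N-w^*\|^2\le\Phi_N\le R_N^2$.

**Part (ii).** We construct the loss while the procedure runs. Use the optimum of Lemma 6, and set
$$
c_0=c,\qquad \eta_0=\min_j\{\tilde L_j+c^\top\tilde w_j\},\qquad L_0(w)=\max_j\{\tilde L_j+\tilde g_j^\top(w-\tilde w_j)\}.
$$
If $k=0$, set $\eta_0=0$ and $L_0\equiv-\infty$.

When the procedure chooses $u_t$, pick a unit vector $e_t$ orthogonal to the $2k$ initial vectors, to $u_1,\dots,u_t$, and to $e_1,\dots,e_{t-1}$. Define
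$$
h_t(w)=\eta_{t-1}-(c_{t-1}+\gamma_te_t)^\top w,\qquad L_t=\max\{L_{t-1},h_t\},
$$
$$
c_t=c_{t-1}+\delta_te_t,\qquad \eta_t=\eta_{t-1}-q\gamma_t(\gamma_t-\delta_t).
$$
Answer the probe using $L_t$. By (c), $L_t$ is $M$-Lipschitz. Its subgradients are convex combinations of the slopes of its pieces. By induction and (4), $e_t$ is therefore orthogonal to $c_{t-1}$, to all earlier slopes, and to all earlier recorded models.

We claim that $L_t$ agrees with all records up to time $t$, and that
$$
L_t(v)+c_t^\top v\ge\eta_t\quad\text{for every model }v\text{ recorded up to time }t, \tag{19}
$$
$$
L_t(c_t)+\|c_t\|^2\le\eta_t-s_t. \tag{20}
$$
For $t=0$, these claims follow from the definitions and (a). Assume them for $t-1$.

At an earlier model $v$, (19) gives $h_t(v)=\eta_{t-1}-c_{t-1}^\top v\le L_{t-1}(v)$. So its value is unchanged. Its recorded subgradient remains valid because $L_t\ge L_{t-1}$. Inequality (19) persists at $v$ because $e_t^\top v=0$ and $\eta_t\le\eta_{t-1}$.

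At the new model, $e_t^\top v_t=-qe_t^\top g_t\le q\gamma_t$. Hence
$$
L_t(v_t)+c_t^\top v_t\ge h_t(v_t)+c_t^\top v_t=\eta_{t-1}-(\gamma_t-\delta_t)e_t^\top v_t\ge\eta_t.
$$

For (20), use $L_{t-1}(c_t)=L_{t-1}(c_{t-1})$ and $s_{t-1}=\gamma_t\delta_t$. Both $L_{t-1}(c_t)+\|c_t\|^2$ and $h_t(c_t)+\|c_t\|^2$ are at most
$$
\eta_{t-1}-\gamma_t\delta_t+\delta_t^2=\eta_t-(\gamma_t-\delta_t)(\delta_t-q\gamma_t)=\eta_t-s_t.
$$
This proves the claim.

All vectors used so far lie in a space of dimension at most $2k+2N$. Choose a unit vector $\theta$ orthogonal to it, and set
$$
w^\pm=c_N\pm R_N\theta,\qquad L^\pm(w)=\max\{L_N(w),\ \eta_N-w^{\pm\top}w\}.
$$
By (13), $\delta_N^2+s_N\le\gamma_N^2$. Thus $\|w^\pm\|\le M$ by (c), and both losses are $M$-Lipschitz. By (19), both agree with every record.

By (20), $L_N(w^\pm)=L_N(c_N)\le\eta_N-\|w^\pm\|^2$. The new piece is therefore active at $w^\pm$, so $-w^\pm\in\partial L^\pm(w^\pm)$. The two solutions are $w^+$ and $w^-$, and $w^+-w^-=2R_N\theta$.

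**Part (iii).** Suppose $0<s_{t-1}<H_{t-1}$ in (9), and put $x=s_{t-1}/\Gamma_t\in(q,1)$. Then
$$
s_t=\Gamma_t(1-x)(x-q)>0,\qquad H_t\ge\Gamma_t(1-x^2)>s_t.
$$
So the recursion is well defined and gives a feasible point of (8).

Conversely, take the optimum of Lemma 6. It has $0<s_0<\Gamma_1\le H_0$, and it satisfies the last three equations of (9) with some $\Gamma_t\le H_{t-1}$. If $\Gamma_t<H_{t-1}$, then $\mu_t=0$, so
$$
s_{t-1}/\Gamma_t=\delta_t/\gamma_t=\epsilon_t/a_t\le\sqrt q.
$$
Hence the optimum follows (9) as long as $s_{t-1}>\sqrt qH_{t-1}$.

Once $s_{t-1}\le\sqrt qH_{t-1}$, recursion (9) gives $s_t=(1-\sqrt q)^2s_{t-1}$ and $\sqrt qH_t\ge(1-q)s_{t-1}\ge s_t$. It therefore keeps this rate to the end. No feasible continuation does better, because $D_t+q\Gamma_t\ge2\sqrt q\,s_{t-1}$ by (d). ∎

### Proof of Theorem 4

Let $\mathbb E_t$ denote expectation given the draws before step $t$, and let $\bar g_t=\mathbb E_tg_t\in\partial L(v_t)$.

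**Part (i).** For $q=0$, the point $v_t$ and the bracket in (17) are determined before the draw. Inequality (17) holds with $\mathbb E_t\zeta=\bar g_t+w^*$ in place of $\zeta$. The other steps leading to (18) are identities. Hence $\mathbb E_t\Phi_t-\Phi_{t-1}\le\mu_t(\mathbb E_t\|g_t\|^2-M^2)\le0$.

**Part (ii).** With $z_t$ as in (12), define
$$
\Psi_t=\|z_t\|^2+(N-t)(M^2-\|w^*\|^2)+\sqrt NM^2.
$$
Since $z_0=-\sqrt Nw^*$, we have $\Psi_0=P:=(N+\sqrt N)M^2$. Identity (12) and monotonicity, applied to $\bar g_t$, give
$$
\Psi_t\le\Psi_{t-1}-2(z_{t-1}-w^*)^\top(g_t-\bar g_t).
$$
Taking expectations yields $\mathbb E\|z_N\|^2\le NM^2$, which is the first claim.

For the second claim we use a recursion for moment generating functions, as in [21]. The Cauchy–Schwarz inequality and $\|w^*\|\le M$ give
$$
\|z_{t-1}-w^*\|^2\le(1+N^{-1/2})\big(\|z_{t-1}\|^2+\sqrt NM^2\big)\le(1+N^{-1/2})\Psi_{t-1}.
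$$
Hoeffding's lemma states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/2}$ if $|X|\le b$. With $b=2M\|z_{t-1}-w^*\|$, it gives, for $\lambda>0$,
$$
\mathbb E_te^{\lambda\Psi_t}\le\exp\big((\lambda+2P\lambda^2/N)\Psi_{t-1}\big).
$$
Let $x=\sqrt{2\log(1/\alpha)}$ and $1/\lambda_t=2P(1/x+t/N)$. Then
$$
\lambda_t+2P\lambda_t^2/N\le\lambda_t+2P\lambda_t\lambda_{t-1}/N=\lambda_{t-1}.
$$
Thus $\mathbb Ee^{\lambda_N\Psi_N}\le e^{\lambda_0P}=e^{x/2}$. Markov's inequality gives
$$
\Pr\{\Psi_N>P(1+x)^2\}\le e^{x/2-x(1+x)/2}=\alpha.
$$
Finally, $\|m_N-w^*\|^2\le\Psi_N/(N+\sqrt N)^2$.

**Part (iii).** We may assume $n\ge N$, since otherwise the bound is negative. Let $\phi_i=M\theta/(Cn)$ for every $i$, and let $\bar y$ be the mean label. At $w=M\bar y\theta$, all margins are at most $M^2/(Cn)\le1$. Hence $-C\sum_iy_i\phi_i=-w$ is a subgradient of the total hinge loss, and $\theta^\top w^*=M\bar y$.

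Following [20], draw $\nu$ from the $\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$ distribution. Given $\nu$, let the labels be independent with $\Pr(y_i=1)=\nu$. We may assume that the estimator reads exactly $N$ distinct labels. However it selects them, they are independent with this law given $\nu$.

If $X$ of these labels are positive, the posterior mean of $\nu$ is $(X+\sqrt N/2)/(N+\sqrt N)$. For every $\nu$, its mean square error is
$$
\frac{N\nu(1-\nu)+N(\frac12-\nu)^2}{(N+\sqrt N)^2}=\frac1{4(1+\sqrt N)^2}.
$$
The posterior mean minimizes mean square error under the prior. So every estimator has root mean square distance at least $M/(1+\sqrt N)$ from $M(2\nu-1)$. The corresponding distance between $M\bar y$ and $M(2\nu-1)$ is at most $M/\sqrt n$. The triangle inequality proves the bound on average over training sets, and hence for at least one of them. ∎

## B Additional Theoretical Results

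**Gradients of smooth losses.** The following standard Moreau envelope correspondence transfers both directions of Theorem 2.

**Lemma 7.** *Let $B>0$ and $q=1/(1+B)$. There is a bijection $L\mapsto h$ from the $M$-Lipschitz convex functions with $B$-Lipschitz gradient onto all $M$-Lipschitz convex functions, which preserves the solution of (1). A triple $(u,b,g)$ is a record of $L$ if and only if*
$$
\big((1-q)u-qg,\ \ (1-q)b-\tfrac q2\|g\|^2,\ \ g\big)
$$
*is a record of $h$. Thus evaluating $L$ and $\nabla L$ at $u$ is equivalent to probing $h$ at $(1-q)u$.*

*Proof.* We use two facts about a proper closed convex function $f$ and its conjugate $f^*$ [23]. First, $f$ is $M$-Lipschitz exactly when the domain of $f^*$ lies in $\{\|g\|\le M\}$. Second, $f$ has a $B$-Lipschitz gradient exactly when $f^*-\|\cdot\|^2/(2B)$ is convex.

Since $q/(1-q)=1/B$, the relation $h^*=(1-q)L^*-\frac q2\|\cdot\|^2$ defines a bijection between the two classes. It gives $(1-q)\partial L^*(g)=\partial h^*(g)+qg$. Hence $g=\nabla L(u)$ exactly when $g\in\partial h(v)$ for $v=(1-q)u-qg$. Fenchel's equality then gives $h(v)=(1-q)L(u)-\frac q2\|g\|^2$. If $g=-u$, then $v=u$, so the solutions coincide. ∎

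**The radius for large smoothness constants.**

**Proposition 8.** *Let $k=0$. If $q\downarrow0$ and $N\sqrt q\to T\in(0,\infty)$, then (11) holds.*

*Proof.* We may take $c=0$. Put $x_t=s_t/H_t$ and $\omega=\arctan\sqrt q$, and write $x_0=\sqrt q\cot\varphi$ with $0<\varphi<\pi/2$. While $x_{t-1}>\sqrt q$, recursion (9) and the addition formula for the cotangent give
$$
x_t=\frac{x_{t-1}-q}{1+x_{t-1}}=\sqrt q\cot(\varphi+t\omega).
$$
Let $j$ be the smaller of $N$ and the first $t\ge0$ with $\varphi+t\omega\ge\pi/4$. Then
$$
s_N=H_j\sqrt q\,\cot(\varphi+j\omega)\,(1-\sqrt q)^{2(N-j)}.
$$
Since $\omega/\sqrt q\to1$, this equals $H_j\sqrt q\,(F(T+\varphi)+o(1))$ uniformly for $\varphi<\pi/4$. For $\varphi\ge\pi/4$, it is at most $M^2\sqrt q\,(F(T+\pi/4)+o(1))$. As $F$ is decreasing and $H_j\le M^2$, the upper limit in (11) is at most $F(T)$.

For the lower limit, choose $s_0=q^{1/4}M^2$, so that $\varphi\to0$. Since $\Gamma_t\ge s_{t-1}$, we have $D_t\le s_{t-1}-s_t$, and hence $H_j\ge M^2-s_0$. Continuity of $F$ completes the proof. ∎

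For comparison, the exact guarantee from smoothness and $\|w^*\|\le M$ is $M\lambda_N/\sqrt q$ [9; 10, Corollary 4], where
$$
\lambda_0=\sqrt q,\qquad \lambda_{t+1}=\frac{1-\chi_t}{1+\lambda_t^2}\lambda_t,\qquad \chi_t=\sqrt{q-(1-q)\lambda_t^2}.
$$
The ratio $\lambda_{t+1}/\lambda_t$ equals $(1-q)/(1+\chi_t)\ge1-\sqrt q$. That guarantee is therefore at least $M(1-\sqrt q)^N\to Me^{-T}$, whereas $R_N$ has order $Mq^{1/4}$.

**A validation input known in advance.**

**Proposition 9.** *Let $k=0$, $N\ge1$ and $\dim\mathcal F\ge2N+1$, and fix a unit vector $\theta$. Every deterministic procedure that bounds $\theta^\top w^*$ after $N$ probes, validly for all $M$-Lipschitz convex losses, has worst-case width at least $2\xi$, where*
$$
\xi=\frac{R_N}{\sqrt{2+R_N^2/M^2}}\ge\frac23R_N.
$$

*Proof.* By (13), $R_N\le M/2$, which gives the last inequality.

Run the construction of Theorem 2(ii) in $\theta^\perp$ with Lipschitz constant $\sqrt{M^2-\xi^2}$. Answer the probes using the $M$-Lipschitz loss $L_t(w)+\xi|\theta^\top w|$. Probes split along the two orthogonal components, so (19) and (20) still hold for $L_t$. By homogeneity of (8), now $s_N=R_N^2(1-\xi^2/M^2)=2\xi^2$.

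Put $w^\pm=c_N\pm\xi\theta$, so that $\|w^\pm\|\le M$. By (19), the affine function $\eta_N-w^{\pm\top}w$ is at most $L_N(w)+\xi|\theta^\top w|$ at every recorded model. By (20), its value at $w^\pm$ satisfies
$$
\eta_N-\|c_N\|^2-\xi^2\ge L_N(c_N)+\xi^2=L_N(w^\pm)+\xi|\theta^\top w^\pm|.
$$
Taking the maximum with this affine function preserves all records and makes $w^\pm$ the solution. The two values of $\theta^\top w^*$ differ by $2\xi$. ∎
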